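# Regression Estimation with Random Inputs and Non-Centered Noise: A Proof Without Martingale Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Granichin's consistency theorem concerns a stochastic approximation estimator for linear regression. The inputs are random, and the observation noise has bounded second moments but need not be centered or uncorrelated. We prove the theorem without martingale convergence theorems, maximal inequalities or stopping times. With square-summable steps and bounded conditional second moments of the noise, the cube of the truncated error has absolutely summable increments, and this gives almost sure convergence. We assume that the input covariances are uniformly positive definite. The printed theorem omits this condition, and we show that it is false for every input sequence violating it. The two companion theorems, on the rate and on least squares, are proved with no added assumption.

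## 1 Introduction

Classical regression theory relies on the observation errors averaging to zero. If each input is drawn independently of the error that accompanies it, the inputs can do this averaging instead. The principle goes back to Fisher's randomized experiments [1]. Goldenshluger and Polyak [2] applied it to recursive estimation with centered inputs. Granichin [3] (see also [4]) admitted non-centered inputs and a fluctuating parameter. The main result of [3] is the consistency of a stochastic approximation algorithm. It is accompanied by a rate theorem and a least squares theorem, and for the proofs the reader is referred to [2].

The shortest earlier argument known to us for such a consistency theorem has two stages. One derives a one-step inequality for the squared error, and then applies the Robbins–Siegmund theorem [5], which rests on supermartingale convergence. This is still the method used for finite-variance noise in the recent paper [6]. The older proof of Derman and Sacks [7] rests instead on a conditional form of Kolmogorov's results on random series; see the account in [8]. Our comparison is with these general arguments, since the full texts of [2] and [4] were not available to us.

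The purpose of this paper is to replace the second stage by an elementary inequality. Let $x_n$ be the error and $\alpha_n$ the step size. The first stage already gives $\sum\alpha_n\mathrm E\|x_{n-1}\|^2<\infty$. The terms of this series, together with $\alpha_n^2$, bound the expected *absolute* increments of $\min(1,\|x_n\|)^3$ up to a constant factor. So the series of increments converges absolutely, and there is no cancellation left to control.

The closest earlier idea is a numerical lemma of Alber, Iusem and Solodov [9, Proposition 2], applied to stochastic gradients by Li and Orabona [10]. A related criterion for averages of bounded terms is in [11]. These arguments need increments bounded by a constant times the step size, whereas here the inputs, the noise and the iterates may all be unbounded. The truncated cube removes this restriction, and we have not seen it used for this purpose.

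The mean-square calculations below, including Lemma 1, follow the classical pattern of [12], [13] and are written out in full. For least squares we also borrow the use of independent blocks from the median-of-means method [14].

## 2 Problem statement and assumptions

The model of [3] is

$$y_n=\phi_n^T(\theta_*+\zeta_n)+v_n,\qquad n=1,2,\ldots \tag{1}$$

One observes $y_n\in\mathbf R$ and $\phi_n\in\mathbf R^r$ and seeks $\theta_*\in\mathbf R^r$. The noises $v_n$ and $\zeta_n$ are not observed.

Put $\mathcal F_n=\sigma(\phi_k,\zeta_k,v_k:k\le n)$, with $\mathcal F_0$ trivial. Adjoining $v_n$ to $\mathcal F_{n-1}$ gives $\hat{\mathcal F}_{n-1}$, and adjoining $\zeta_n$ as well gives $\tilde{\mathcal F}_{n-1}$. Write $\mathrm E_n=\mathrm E\{\cdot\,|\mathcal F_n\}$, $m_n=\mathrm E\phi_n$ and $\Delta_n=\phi_n-m_n$. Symmetric matrices are compared as quadratic forms, and $C$ denotes constants that do not depend on time.

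**(A)** Each $\phi_n$ is independent of $\tilde{\mathcal F}_{n-1}$, and $\Delta_n$ has the same law as $-\Delta_n$. With $B_n=\mathrm E\Delta_n\Delta_n^T$,

$$\|m_n\|\le M_\phi,\qquad B_n>0,\qquad \|B_n\|\le\sigma_\Delta^2,\qquad \mathrm E\|\Delta_n\|^4\le M_4 .$$

**(B)** Each $\zeta_n$ is centered and independent of $\hat{\mathcal F}_{n-1}$, and one of the following holds for all $n$:

- (i) $\mathrm E_{n-1}v_n^2\le\sigma_v^2$ and $\mathrm E_{n-1}\|\zeta_n\|^2\le\sigma_\theta^2$ a.s.;
- (ii) $\mathrm Ev_n^2\le\sigma_v^2$ and $\mathrm E\|\zeta_n\|^2\le\sigma_\theta^2$;
- (iii) $|v_n|\le C_v$ and $\|\zeta_n\|\le C_\zeta$ a.s.

These are the assumptions of [3]. Note that (Biii) implies (Bi), which implies (Bii). We name one more condition.

**(C)** There is $b>0$ such that $B_n\ge bI$ for all $n$.

Condition (C) follows from the hypotheses of Theorems 2 and 3 of [3], but it is missing from Theorem 1 there. Section 4 shows that the assertion of that theorem fails whenever (C) fails. Thus Theorem 1 below covers every input sequence for which the printed assertion is true.

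## 3 Estimation algorithms

The first estimator is

$$\theta_n=\theta_{n-1}-\alpha_n\Gamma\Delta_n(\phi_n^T\theta_{n-1}-y_n), \tag{2}$$

with non-random $\theta_0$, non-random steps $\alpha_n\ge0$ and a symmetric matrix $\Gamma>0$.

**Theorem 1.** *Assume (A), (C), $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\theta_n$ be given by (2).*

*Under (Bi) and $\sum\alpha_n^2<\infty$, we have $\theta_n\to\theta_*$ a.s.*

*Under (Bii), we have $\mathrm E(\theta_n-\theta_*)(\theta_n-\theta_*)^T\to0$.*

**Theorem 2.** *Assume (A), (Bii), $\alpha_n=1/n$ and $B_n\to B>0$, and let $\frac12I-\Gamma B$ be Hurwitz. Then for every $\rho\ge0$ the estimator (2) satisfies*

$$\mathrm E(\theta_n-\theta_*)(\theta_n-\theta_*)^T\le n^{-1}S+o(n^{-1}),$$

*where $S$ is the unique solution of*

$$\Gamma BS+SB\Gamma-S=\Gamma Q\Gamma,\qquad Q=\big(\sigma_v^2(1+M_\phi^2\rho)+M_\phi^2\sigma_\theta^2\big)B+\sigma_\theta^2M_4I .$$

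The version in [3] has $\rho>0$ and requires $\|B_n-B\|=O(1/n)$. For $\Gamma=B^{-1}$ and $\sigma_\theta=\rho=0$ we get $S=\sigma_v^2B^{-1}$, whatever the value of $M_\phi$.

The second estimator is recursive least squares, with non-random $\theta_0$ and regularization parameter $\kappa>0$:

$$\theta_n=\theta_{n-1}-\Gamma_n\Delta_n(\Delta_n^T\theta_{n-1}-y_n),\qquad \Gamma_n^{-1}=\kappa I+\sum_{k=1}^n\Delta_k\Delta_k^T . \tag{3}$$

**Theorem 3.** *Under (A), (C) and (Bi), the estimator (3) satisfies $\theta_n\to\theta_*$ a.s. and $\mathrm E\|\theta_n-\theta_*\|^2=O(1/n)$.*

In [3] the $\Delta_n$ are identically distributed, and mean-square convergence is stated without a rate, under (Biii) and for bounded $\Delta_n$.

The proofs use two lemmas.

**Lemma 1.** *Let $u_n,\gamma_n\ge0$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\varepsilon_n\to0$. If $u_n\le(1-\gamma_n)u_{n-1}+\gamma_n\varepsilon_n$ for large $n$, then $u_n\to0$.*

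*Proof.* Fix $\varepsilon>0$. For $n$ beyond some $N$ we have $\gamma_n\le1$ and $u_n-\varepsilon\le(1-\gamma_n)(u_{n-1}-\varepsilon)$. Since $\prod_{n>N}(1-\gamma_n)=0$, it follows that $\limsup u_n\le\varepsilon$. ∎

**Lemma 2.** *Let $x_n=x_{n-1}-\alpha_nh_n$, where $h_n$ is $\mathcal F_n$-measurable, $x_0$ and $\alpha_n\ge0$ are non-random, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that for some $\beta,K>0$*

$$x_{n-1}^T\mathrm E_{n-1}h_n\ge\beta\|x_{n-1}\|^2,\qquad \mathrm E\|h_n\|^2\le K^2(1+\mathrm E\|x_{n-1}\|^2).$$

*Then $\mathrm E\|x_n\|^2\to0$. If also $\sum\alpha_n^2<\infty$ and $\mathrm E_{n-1}\|h_n\|^2\le K^2(1+\|x_{n-1}\|^2)$, then $x_n\to0$ a.s.*

*Proof.* The numbers $p_n=\mathrm E\|x_n\|^2$ are finite by induction. Expanding the square gives

$$p_n\le(1-2\beta\alpha_n)p_{n-1}+K^2\alpha_n^2(1+p_{n-1}). \tag{4}$$

Thus $p_n\le(1-\beta\alpha_n)p_{n-1}+K^2\alpha_n^2$ for large $n$, and $p_n\to0$ by Lemma 1. If $\sum\alpha_n^2<\infty$, summing the same inequality gives $\sum\alpha_np_{n-1}<\infty$.

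For the second claim put $t_n=\min(1,\|x_n\|)$, so that $|t_n-t_{n-1}|\le\alpha_n\|h_n\|$. For $s,t\in[0,1]$,

$$|t^3-s^3|=\big|3s^2(t-s)+(t+2s)(t-s)^2\big|\le3s^2|t-s|+3(t-s)^2 .$$

Moreover $t_{n-1}^2\mathrm E_{n-1}\|h_n\|\le Kt_{n-1}^2(1+\|x_{n-1}\|)\le2K\|x_{n-1}\|^2$. Therefore

$$\mathrm E\sum_n|t_n^3-t_{n-1}^3|\le6K\sum_n\alpha_np_{n-1}+3K^2\sum_n\alpha_n^2(1+p_{n-1})<\infty .$$

So $t_n^3$ converges a.s. Its limit is zero by Fatou's lemma, because $\mathrm Et_n^3\le p_n\to0$. ∎

**Proof of Theorem 1.** Let a vector $a$ and a scalar $c$ be square integrable and $\tilde{\mathcal F}_{n-1}$-measurable, and put $g=\Delta_n(\Delta_n^Ta+c)$. The vector $\Delta_n$ is independent of $\tilde{\mathcal F}_{n-1}$ and its first and third moments vanish. Also $\Delta_n\Delta_n^T(\Delta_n^Ta)^2\le\|\Delta_n\|^4\|a\|^2I$. Hence

$$\mathrm E\{g|\tilde{\mathcal F}_{n-1}\}=B_na,\qquad \mathrm E\{gg^T|\tilde{\mathcal F}_{n-1}\}\le c^2B_n+M_4\|a\|^2I . \tag{5}$$

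Write $e_n=\theta_n-\theta_*$. The vector $g_n=\Delta_n(\phi_n^T\theta_{n-1}-y_n)$ has the above form with

$$a_n=e_{n-1}-\zeta_n,\qquad c_n=m_n^Ta_n-v_n,$$

and these are square integrable by induction. Set $x_n=\Gamma^{-1/2}e_n$, $h_n=\Gamma^{1/2}g_n$ and $H_n=\Gamma^{1/2}B_n\Gamma^{1/2}$. Then (2) becomes $x_n=x_{n-1}-\alpha_nh_n$. Since $\mathrm E_{n-1}\zeta_n=0$, (5) gives

$$\mathrm E_{n-1}h_n=H_nx_{n-1},\qquad \mathrm E_{n-1}\|h_n\|^2\le C\big(\|x_{n-1}\|^2+\mathrm E_{n-1}\|\zeta_n\|^2+\mathrm E_{n-1}v_n^2\big). \tag{6}$$

By (C), $H_n\ge b\Gamma>0$. So the first part of Lemma 2 applies under (Bii), and the second under (Bi) and $\sum\alpha_n^2<\infty$. ∎

**Proof of Theorem 2.** We keep the notation above. The symmetric matrix $H=\Gamma^{1/2}B\Gamma^{1/2}$ is similar to $\Gamma B$, so its least eigenvalue $\lambda$ exceeds $1/2$. With $T=\Gamma^{-1/2}S\Gamma^{-1/2}$ and $W=\Gamma^{1/2}Q\Gamma^{1/2}$, the equation for $S$ reads

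$$HT+TH-T=W.$$

In an orthonormal eigenbasis of $H$ its unique solution is the symmetric matrix $T_{ij}=W_{ij}/(\lambda_i+\lambda_j-1)$.

Since $B_n>0$ and $B_n\to B>0$, condition (C) holds, and $\mathrm E\|e_n\|^2\to0$ by Theorem 1. As $\zeta_n$ is centered and independent of $(e_{n-1},v_n)$, we have $\mathrm E\|a_n\|^2\le\sigma_\theta^2+o(1)$ and

$$\mathrm Ec_n^2=\mathrm E(m_n^Te_{n-1}-v_n)^2+\mathrm E(m_n^T\zeta_n)^2\le\sigma_v^2+M_\phi^2\sigma_\theta^2+o(1).$$

Hence $\mathrm Eh_nh_n^T\le W+o(1)$ by (5).

Put $U_n=n\,\mathrm Ex_nx_n^T$ and $A_n=I-H_n/n$. Expand $\mathrm Ex_nx_n^T$ using (6), and complete the product by adding the nonnegative matrix $n^{-2}H_n(\mathrm Ex_{n-1}x_{n-1}^T)H_n$. This gives

$$U_n\le\tfrac n{n-1}A_nU_{n-1}A_n+W/n+o(1/n).$$

The equation for $T$ and $H_n\to H$ give

$$T=\tfrac n{n-1}A_nTA_n+W/n+o(1/n).$$

Let $d_n$ be the least nonnegative number with $U_n-T\le d_nI$. Subtracting the two relations and using $\|A_n\|=1-(\lambda+o(1))/n$, we get for large $n$

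$$d_n\le\tfrac n{n-1}\|A_n\|^2d_{n-1}+o(1/n)\le\Big(1-\frac{\lambda-1/2}{n}\Big)d_{n-1}+o(1/n).$$

So $d_n\to0$ by Lemma 1, and $n\,\mathrm Ee_ne_n^T\le S+d_n\Gamma$. ∎

**Proof of Theorem 3.** Now let $e_n$ be the error of (3), and put

$$w_k=y_k-\Delta_k^T\theta_*=\Delta_k^T\zeta_k+m_k^T(\theta_*+\zeta_k)+v_k,\qquad \xi_k=\Delta_kw_k,\qquad z_n=\frac1n\sum_{k=1}^n\xi_k .$$

By (A), (Bi) and (5), we have $\mathrm E_{k-1}w_k^2\le C$, $\mathrm E_{k-1}\xi_k=0$ and $\mathrm E_{k-1}\|\xi_k\|^2\le C$. The $\xi_k$ are therefore orthogonal, and $\mathrm E\|z_n\|^2\le C/n$. Since $z_n=z_{n-1}-n^{-1}(z_{n-1}-\xi_n)$ with $z_0=0$, Lemma 2 gives $z_n\to0$ a.s.

From (3), $\Gamma_n^{-1}e_n=\Gamma_{n-1}^{-1}e_{n-1}+\xi_n$, so

$$\Gamma_n^{-1}e_n=\kappa e_0+nz_n. \tag{7}$$

This says that $e_n$ minimizes $\kappa\|e-e_0\|^2+\sum_{k\le n}(w_k-\Delta_k^Te)^2$. Comparison with $e=0$ yields

$$\|e_n\|^2\le C\Big(1+\sum_{k\le n}w_k^2\Big). \tag{8}$$

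For $n\ge3$ take three disjoint blocks of $l=\lfloor n/3\rfloor$ consecutive indices in $\{1,\ldots,n\}$. Call a block *bad* if its sum $\sum\Delta_k\Delta_k^T$ has an eigenvalue below $bl/2$. This sum has mean at least $blI$, and its mean squared Frobenius distance from that mean is at most $lM_4$. By Chebyshev's inequality, a block is bad with probability at most $q_n=4M_4/(b^2l)=O(1/n)$.

Let $G_n$ be the event that all three blocks are bad. By independence, $\mathrm P(G_n)\le q_n^3$, so a.s. only finitely many $G_n$ occur. Outside $G_n$, (7) gives $\|e_n\|\le C(n^{-1}+\|z_n\|)$. Hence $e_n\to0$ a.s.

For each $k\le n$, choose two blocks not containing $k$. Then $w_k^2\mathbf 1_{G_n}$ is at most the product of $w_k^2$ and the indicators that these two blocks are bad. The three factors belong to disjoint time intervals. Each is known at the end of its interval, and their conditional means given the past before the interval are at most $C$, $q_n$, $q_n$. Conditioning successively, latest interval first, gives $\mathrm Ew_k^2\mathbf 1_{G_n}\le Cq_n^2$. Using (8) on $G_n$, we conclude that

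$$\mathrm E\|e_n\|^2\le C\big(n^{-2}+\mathrm E\|z_n\|^2+q_n^3+nq_n^2\big)=O(1/n).\qquad∎$$

## 4 Counterexamples

This section explains the presence of (C). It is not used in the proofs above.

Take $r=1$, $\Gamma=1$, $\alpha_n=1/n$, no noise, and $\phi_n=\pm2^{-n}$ with independent fair signs. All hypotheses of Theorem 1 of [3] hold. However, the error of (2) is $e_n=e_0\prod_{k\le n}(1-4^{-k}/k)$, and the product never falls below $2/3$.

The failure is not special to these inputs.

**Proposition.** *Suppose that (A) and (Bii) hold and (C) does not. For every $\Gamma>0$ there are $\theta_0$ and steps $\alpha_n\ge0$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ for which (2) does not converge to $\theta_*$, even in probability.*

*Proof.* The matrices $H_n$ are bounded and positive definite, and their least eigenvalues tend to zero along a subsequence. Let $u$ be a limit point of the corresponding unit eigenvectors. Then there are $n_1<n_2<\cdots$ with $\|H_{n_k}u\|\le2^{-k}$.

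Choose $0<\delta\le1/2$ with $\delta\sup_n\|H_n\|\le1$. Put $\alpha_{n_k}=\delta/k$, let all other steps be zero, and start from $x_0=u$. The relations (6) do not depend on (C), so

$$\mathrm Ex_n-u=(I-\alpha_nH_n)(\mathrm Ex_{n-1}-u)-\alpha_nH_nu .$$

Since $\|I-\alpha_nH_n\|\le1$, we get $\|\mathrm Ex_n-u\|\le\sum_j\alpha_j\|H_ju\|\le1/2$. Thus $\|\mathrm Ex_n\|\ge1/2$ for all $n$.

On the other hand, (4) holds with $\beta=0$ and reads $1+p_n\le(1+K^2\alpha_n^2)(1+p_{n-1})$. So $x_n$ is bounded in $L^2$, and convergence to zero in probability would force $\mathrm Ex_n\to0$. ∎

Particular step sequences may still give convergence for degenerating inputs. We make no claim about them.

## 5 Conclusion

The consistency theorem of [3] holds for all admissible steps and initial values exactly when the input covariances are uniformly positive definite. Its proof consists of the moment bound (5), the scalar recursion (4) and an inequality for the difference of two cubes. The same two lemmas serve for the companion theorems. Under the hypotheses of Theorem 2 the slack $\rho$ in the rate may be taken to be zero. Under (A), (C) and (Bi), least squares has mean-square error $O(1/n)$ even for unbounded inputs and noise.
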